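\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mspe}{\mathrm{MSPE}}
\newcommand{\imspe}{\mathrm{IMSPE}}
\newcommand{\ent}{\mathrm{Ent}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proofend}{\hfill$\square$}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Optimal grid designs for the Ornstein--Uhlenbeck sheet:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predicting a methane flux from a few correlated measurements requires a
good choice of measurement sites. For an Ornstein--Uhlenbeck sheet with
unknown constant mean, Baran, Sikolya and Stehl\'{\i}k computed the
integrated mean squared prediction error of a grid design and showed that
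the equidistant grid minimizes it. We give a short, self-contained proof of
their theorem, including its explicit formulae. Optimality is obtained
without evaluating any integral: it follows from the sign of one mixed
derivative, taken in the distances from the predicted point to the two
neighbouring grid lines. The same argument shows that the equidistant grid
minimizes the integral of every non-decreasing convex function of the
prediction variance. The companion results on trend estimation and entropy
are proved as well.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The rates of the reactions that remove methane from the troposphere are
measured at a limited number of settings, and the errors at nearby settings
may be correlated. The choice of these settings, called the design,
therefore affects the accuracy of both estimation and prediction. To obtain
benchmarks for designs used in practice, \citet{BSS15} studied the model
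\begin{equation}
\label{model}
Y(s,t)=\theta+\varepsilon(s,t),\qquad (s,t)\in\mathcal X .
\end{equation}
Here $t$ is the temperature, $s$ is a second variable such as pressure,
$\theta$ is an unknown constant, and $\varepsilon$ is an Ornstein--Uhlenbeck
(OU) sheet: a centred Gaussian field with
\begin{equation*}
\mathsf E\,\varepsilon(s,t)\varepsilon(s',t')
=\sigma^2\exp\big(-\alpha|s-s'|-\beta|t-t'|\big),
\qquad \alpha,\beta,\sigma>0 .
\end{equation*}
The design space $\mathcal X$ is a rectangle. After rescaling the axes, and
$\alpha,\beta$ with them, we may take $\mathcal X=[0,1]^2$.

For the OU process on an interval, \citet{KS} proved that equal spacing is
best for estimating $\theta$, and \citet{BAZ} proved the same for the
integrated mean squared prediction error (IMSPE) and for entropy.
\citet{DMK22} rederived the one-dimensional IMSPE result with lighter matrix
calculations. For the sheet, prediction from monotonic sets was treated by
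\citet{BSS13}, while \citet{BSS15} showed that among grids the equidistant
one is optimal for all three criteria. Later \citet{DMK21} showed that it
also minimizes the largest prediction variance.

Our subject is the IMSPE theorem of \citet[Theorem 2.10]{BSS15}, which we
regard as the main result of that paper. It is the hardest of the three
optimality statements, because the IMSPE is neither a sum nor a product of
one-dimensional criteria. The original proof finds a closed form for the
integral and then differentiates it. We work with the integrand instead.
Section~\ref{sec:results} states the results, Section~\ref{sec:compare}
compares the argument with earlier ones, and the Appendix contains the
proofs.

\section{Grid designs for the OU sheet with constant trend}
\label{sec:results}

Fix $n,m\geq2$. A \emph{grid design} $\xi$ consists of the $nm$ points
$(s_i,t_j)$, where $0\leq s_1<\dots<s_n\leq1$ and
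$0\leq t_1<\dots<t_m\leq1$. For $i<n$ and $j<m$ put
\begin{equation*}
d_i:=s_{i+1}-s_i,\qquad \delta_j:=t_{j+1}-t_j,\qquad
p_i:=\ee^{-\alpha d_i},\qquad q_j:=\ee^{-\beta\delta_j}.
\end{equation*}
The design is \emph{restricted} if $s_1=t_1=0$ and $s_n=t_m=1$. The
\emph{directionally equidistant} design $\xi^*$ is the one with all
$d_i=1/(n-1)$ and all $\delta_j=1/(m-1)$. We write $\mathbf Y$ for the vector
of observations in lexicographic order, $C$ for its correlation matrix, and
$\one$ for a vector of ones.

\subsection{D-optimality}

When the covariance parameters are known, the Fisher information on
$\theta$ is $M_\theta/\sigma^2$, where
$M_\theta=M_\theta(\xi):=\one^{\top}C^{-1}\one$.

\begin{thm}[{\citealp[Theorem 2.1]{BSS15}}]
\label{trend}
For every grid design in model \eqref{model},
\begin{equation}
\label{eq:M}
M_\theta=\bigg(1+\sum_{i=1}^{n-1}\frac{1-p_i}{1+p_i}\bigg)
\bigg(1+\sum_{j=1}^{m-1}\frac{1-q_j}{1+q_j}\bigg),
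\end{equation}
and this quantity is largest for $\xi^*$.
\end{thm}

\subsection{Optimal design for the IMSPE criterion}

Let $\varrho_{1,i}:=\ee^{-\alpha|x_1-s_i|}$ and
$\varrho_{2,j}:=\ee^{-\beta|x_2-t_j|}$, and collect these numbers in column
vectors $R_1(x_1)$ and $R_2(x_2)$. The correlations of $Y(x_1,x_2)$ with the
observations form the Kronecker product $R:=R_1(x_1)\otimes R_2(x_2)$. The
best linear unbiased predictor of $Y(x_1,x_2)$ has mean squared error
\citep[see, e.g.,][]{SWN}
\begin{equation}
\label{eq:def}
\mspe(x_1,x_2):=\sigma^2\left[1-\big(1,\,R^{\top}\big)
\begin{pmatrix}0&\one^{\top}\\ \one&C\end{pmatrix}^{-1}
\begin{pmatrix}1\\ R\end{pmatrix}\right],
\end{equation}
and the criterion to be minimized is
\begin{equation*}
\imspe(\xi):=\sigma^{-2}\iint_{\mathcal X}\mspe(x_1,x_2)\dd x_1\dd x_2 .
\end{equation*}
The next statement is Theorem 2.10 of \citet{BSS15}, with uniqueness of the
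optimum added.

\begin{thm}
\label{main}
For every restricted grid design and every $(x_1,x_2)\in\mathcal X$,
\begin{equation}
\label{eq:mspe}
\sigma^{-2}\,\mspe(x_1,x_2)=1-K_1K_2+M_\theta^{-1}(1-U_1U_2)^2,
\end{equation}
where $M_\theta$ is given by \eqref{eq:M} and
\begin{equation}
\label{eq:KU}
\begin{aligned}
K_1&=\varrho_{1,n}^2+\sum_{i=1}^{n-1}
 \frac{(\varrho_{1,i}-p_i\varrho_{1,i+1})^2}{1-p_i^2},&\qquad
U_1&=\varrho_{1,n}+\sum_{i=1}^{n-1}
 \frac{\varrho_{1,i}-p_i\varrho_{1,i+1}}{1+p_i},\\
K_2&=\varrho_{2,m}^2+\sum_{j=1}^{m-1}
 \frac{(\varrho_{2,j}-q_j\varrho_{2,j+1})^2}{1-q_j^2},&
U_2&=\varrho_{2,m}+\sum_{j=1}^{m-1}
 \frac{\varrho_{2,j}-q_j\varrho_{2,j+1}}{1+q_j}.
\end{aligned}
\end{equation}
Moreover,
\begin{equation}
\label{eq:imspe}
\begin{aligned}
\imspe(\xi)={}&1-\bigg(\frac{n-1}{\alpha}
 -2\sum_{i=1}^{n-1}\frac{d_ip_i^2}{1-p_i^2}\bigg)
 \bigg(\frac{m-1}{\beta}
 -2\sum_{j=1}^{m-1}\frac{\delta_jq_j^2}{1-q_j^2}\bigg)\\
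&+\frac1{M_\theta}\Bigg[1-\frac8{\alpha\beta}
 \bigg(\sum_{i=1}^{n-1}\frac{1-p_i}{1+p_i}\bigg)
 \bigg(\sum_{j=1}^{m-1}\frac{1-q_j}{1+q_j}\bigg)\\
&\qquad\qquad+\bigg(\sum_{i=1}^{n-1}
 \frac{1-p_i^2+2\alpha d_ip_i}{\alpha(1+p_i)^2}\bigg)
 \bigg(\sum_{j=1}^{m-1}
 \frac{1-q_j^2+2\beta\delta_jq_j}{\beta(1+q_j)^2}\bigg)\Bigg].
\end{aligned}
\end{equation}
For all $n,m\geq2$ and $\alpha,\beta>0$, the design $\xi^*$ is the unique
minimizer of the IMSPE among restricted $n\times m$ grid designs.
\end{thm}

The proof of optimality does not use \eqref{eq:imspe}, and it extends to
criteria with no closed form. For restricted $n\times m$ designs write
$\xi'\prec\xi$ if, for every $l$, the sum of the $l$ largest $d_i'$ is at
most the sum of the $l$ largest $d_i$, and likewise for the $\delta_j'$ and
$\delta_j$. This is the evenness order of \citet{DMK21}. Note that
$\xi^*\prec\xi$ for every restricted $\xi$.

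\begin{thm}
\label{convex}
Let $\Psi\colon\mathbb R\to\mathbb R$ be non-decreasing and convex, and put
\begin{equation*}
I_\Psi(\xi):=\iint_{\mathcal X}
\Psi\big(\sigma^{-2}\,\mspe(x_1,x_2)\big)\dd x_1\dd x_2 .
\end{equation*}
If $\xi'\prec\xi$, then $I_\Psi(\xi')\leq I_\Psi(\xi)$. In particular,
$\xi^*$ minimizes $I_\Psi$ among restricted $n\times m$ grid designs.
\end{thm}

\begin{ex}
Taking $\Psi(y)=\max(y,0)^r$ shows that $\xi^*$ minimizes the $L^r$ norm of
the MSPE for each $r\geq1$. As $r\to\infty$ these norms tend to the maximum
of the MSPE. This recovers the results of \citet[Theorems 4.1 and
5.1]{DMK21} for an unknown mean: the maximum does not increase when the grid
becomes more even, and it is smallest for $\xi^*$.
\end{ex}

\subsection{Optimal design for the entropy criterion}

Maximum entropy sampling \citep{SW} selects the design that maximizes
\begin{equation*}
\ent(\mathbf Y)=\frac{nm}2\big(1+\ln(2\pi\sigma^2)\big)+\frac12\ln\det C .
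\end{equation*}

\begin{thm}[{\citealp[Theorem 2.12]{BSS15}}]
\label{entropy}
For every grid design,
\begin{equation*}
\ent(\mathbf Y)=\frac{nm}2\big(1+\ln(2\pi\sigma^2)\big)
+\frac m2\sum_{i=1}^{n-1}\ln(1-p_i^2)
+\frac n2\sum_{j=1}^{m-1}\ln(1-q_j^2),
\end{equation*}
and this quantity is largest for $\xi^*$.
\end{thm}

\section{Comparison of proofs}
\label{sec:compare}

The only earlier proof of the planar IMSPE theorem that we know is that of
\citet[Section A.7]{BSS15}. It integrates the matrix $R_1R_1^{\top}$ entry by
entry, combines the result with a tridiagonal inverse, and reduces the
resulting single and double sums to \eqref{eq:imspe} by a long calculation
that is left to the reader. It then differentiates \eqref{eq:imspe} and
checks the derivative criterion for Schur-convexity. That check requires
the convexity or concavity of three auxiliary functions, together with five
inequalities for their sums.

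In Section~\ref{app:main}, formula \eqref{eq:imspe} comes from three
integrals of a hyperbolic cosine, and no double sums arise. Optimality
comes from the identity \eqref{eq:key}, a mixed derivative that is a sum of
three positive terms, and Jensen's inequality.

Several ingredients are known. The Kronecker factorization is taken from
\citet{BSS15}, and the concavity argument for Theorem~\ref{trend} is
essentially theirs. Identity \eqref{eq:form} is the usual innovations
decomposition of a Gaussian Markov chain. The local expressions
\eqref{eq:local} appear, in exponential form, in \citet[Lemma 5.1]{DMK22}
and \citet[Lemma 3.1]{DMK21}. Non-negativity of a mixed derivative is the
smooth form of supermodularity, and its preservation under increasing convex
transformations of monotone functions is classical \citep[see][]{Topkis}. A
discrete relative, supermodularity of the prediction error of a Gaussian
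free field in the set of observed vertices, was used by \citet{MS} to
analyse greedy selection. What we have not found elsewhere is the use of
this property, through \eqref{eq:key}, to prove that equal spacing is optimal,
or the resulting Theorem~\ref{convex}.

\section{Conclusions}

Once the variance of the estimated mean is held fixed, the optimality of the
equidistant grid has a local explanation. Moving one neighbouring grid line
away from a point harms the prediction there more when the opposite
neighbour is also far away. The total error in a strip is therefore convex
in the width of the strip, and equal widths are best. This one fact accounts
for optimality under the IMSPE, the maximal prediction variance and all the
$L^r$ criteria between them.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{trend}}
\label{app:trend}

We have $C=P\otimes Q$, where $P:=(\ee^{-\alpha|s_i-s_l|})_{i,l}$ and
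$Q:=(\ee^{-\beta|t_j-t_l|})_{j,l}$. The variables
$X_i:=\varepsilon(s_i,0)/\sigma$ have covariance matrix $P$. Since
$P_{i,l}=p_iP_{i+1,l}$ for $l>i$, the difference $X_i-p_iX_{i+1}$ is
uncorrelated with $X_{i+1},\dots,X_n$, and its variance is $1-p_i^2$. So the
triangular matrix $L$ defined by
\begin{equation*}
(Ly)_i:=\frac{y_i-p_iy_{i+1}}{\sqrt{1-p_i^2}}\quad(i<n),\qquad (Ly)_n:=y_n,
\end{equation*}
satisfies $LPL^{\top}=I$. Hence $P^{-1}=L^{\top}L$, that is,
\begin{equation}
\label{eq:form}
y^{\top}P^{-1}z=y_nz_n+\sum_{i=1}^{n-1}
\frac{(y_i-p_iy_{i+1})(z_i-p_iz_{i+1})}{1-p_i^2},\qquad y,z\in\mathbb R^n,
\end{equation}
and similarly for $Q$. As
$M_\theta=(\one^{\top}P^{-1}\one)(\one^{\top}Q^{-1}\one)$, the choice
$y=z=\one$ gives \eqref{eq:M}. Finally,
$(1-p_i)/(1+p_i)=\tanh(\alpha d_i/2)$, and $\tanh$ is increasing and concave
on $(0,\infty)$. By Jensen's inequality, $\xi^*$ maximizes both factors in
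\eqref{eq:M}. \proofend

\subsection{Proof of Theorem \ref{main}}
\label{app:main}

\paragraph{The prediction error.}
Block inversion in \eqref{eq:def} gives
\begin{equation*}
\sigma^{-2}\,\mspe=1-R^{\top}C^{-1}R
+M_\theta^{-1}\big(1-R^{\top}C^{-1}\one\big)^2 .
\end{equation*}
Because $C^{-1}=P^{-1}\otimes Q^{-1}$, this is \eqref{eq:mspe} with
$K_1=R_1^{\top}P^{-1}R_1$, $U_1=R_1^{\top}P^{-1}\one$, and the analogous
$K_2,U_2$. By \eqref{eq:form}, these are the sums in \eqref{eq:KU}.

Now let $x_1\in[s_i,s_{i+1}]$, and put
\begin{equation*}
a:=\alpha(x_1-s_i),\qquad b:=\alpha(s_{i+1}-x_1),\qquad h:=a+b=\alpha d_i .
\end{equation*}
On this interval
\begin{equation*}
R_1(x_1)=\frac{\sinh b}{\sinh h}\,R_1(s_i)
+\frac{\sinh a}{\sinh h}\,R_1(s_{i+1}),
\end{equation*}
since both sides solve $y''=\alpha^2y$ and they agree at the endpoints. The
vectors $R_1(s_i)$ and $R_1(s_{i+1})$ are columns of $P$. Thus
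$P^{-1}R_1(x_1)$ has the two displayed coefficients in positions $i$ and
$i+1$, and zeros elsewhere. It follows that $K_1=k(a,b)$ and $U_1=u(a,b)$,
where
\begin{equation}
\label{eq:local}
\begin{aligned}
k(a,b)&:=\frac{\ee^{-a}\sinh b+\ee^{-b}\sinh a}{\sinh(a+b)}
 =1-\frac{2\sinh a\,\sinh b}{\sinh(a+b)},\\
u(a,b)&:=\frac{\sinh a+\sinh b}{\sinh(a+b)}
 =\frac{\cosh\big((a-b)/2\big)}{\cosh\big((a+b)/2\big)} .
\end{aligned}
\end{equation}
Both functions are symmetric and smooth on $\{a+b>0\}$. For $a,b\geq0$ they
take values in $(0,1]$, and they equal $1$ when $ab=0$. The same formulae
hold in the second coordinate, so $K_2,U_2\in(0,1]$ too.

\paragraph{The closed form.}
Put $b=h-a$ and $p:=\ee^{-h}$. Then
\begin{equation*}
k=\frac{\cosh(2a-h)-p}{\sinh h},\qquad
u=\frac{\cosh(a-h/2)}{\cosh(h/2)},\qquad
u^2=\frac{1+\cosh(2a-h)}{1+\cosh h},
\end{equation*}
and so
\begin{equation*}
\int_0^hk\dd a=1-\frac{2hp^2}{1-p^2},\qquad
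\int_0^hu\dd a=2\,\frac{1-p}{1+p},\qquad
\int_0^hu^2\dd a=\frac{1-p^2+2hp}{(1+p)^2}.
\end{equation*}
Set $h=\alpha d_i$, divide by $\alpha$ and sum over $i$ to obtain the
integrals of $K_1$, $U_1$ and $U_1^2$ over $[0,1]$; do the same in the second
coordinate. Then \eqref{eq:imspe} is, term by term, the integral of
\eqref{eq:mspe}:
\begin{equation*}
\imspe(\xi)=1-\int K_1\int K_2
+\frac1{M_\theta}\bigg(1-2\int U_1\int U_2+\int U_1^2\int U_2^2\bigg).
\end{equation*}

\paragraph{Optimality.}
Fix the constant $c:=1/M_\theta(\xi^*)$, and for each restricted design $\xi$
let
\begin{equation*}
V_\xi(x_1,x_2):=1-K_1K_2+c\,(1-U_1U_2)^2 .
\end{equation*}
By Theorem~\ref{trend}, $\sigma^{-2}\,\mspe\geq V_\xi$, with equality when
$\xi=\xi^*$. It is therefore enough to show that $\xi^*$ is the unique
minimizer of $\iint_{\mathcal X}V_\xi$.

Hold $t_1,\dots,t_m$ and $x_2$ fixed, so that $K_2$ and $U_2$ are constants,
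and define
\begin{equation*}
f(a,b):=1-K_2\,k(a,b)+c\big(1-U_2\,u(a,b)\big)^2,\qquad
F(h):=\int_0^hf(a,h-a)\dd a\quad(h>0).
\end{equation*}
The function $F$ does not depend on $s_1,\dots,s_n$, and
\begin{equation}
\label{eq:sum}
\int_0^1V_\xi(x_1,x_2)\dd x_1=\frac1\alpha\sum_{i=1}^{n-1}F(\alpha d_i).
\end{equation}

We claim that $F$ is strictly convex. Below, subscripts $a$ and $b$ denote
partial derivatives. Differentiating $F(h)=\int_0^hf(h-b,b)\dd b$ and then
substituting $a=h-b$ gives
\begin{equation*}
F'(h)=f(0,h)+\int_0^hf_a(a,h-a)\dd a .
\end{equation*}
Since $f$ is constant on the axes, $f_b(0,h)=f_a(h,0)=0$. A second
differentiation therefore leaves only
\begin{equation}
\label{eq:key}
F''(h)=\int_0^hf_{ab}(a,h-a)\dd a .
\end{equation}
From \eqref{eq:local},
\begin{align*}
k_a&=-\frac{2\sinh^2b}{\sinh^2(a+b)},&
k_{ab}&=-\frac{4\sinh a\,\sinh b}{\sinh^3(a+b)},\\
u_a&=-\frac{\sinh b}{1+\cosh(a+b)},&
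u_{ab}&=-\frac{\cosh a+\cosh b}{\big(1+\cosh(a+b)\big)^2}.
\end{align*}
For $a,b>0$ all four are negative, and by symmetry so are $k_b$ and $u_b$.
Hence
\begin{equation*}
f_{ab}=-K_2\,k_{ab}+2c\,U_2^2\,u_au_b-2c\,U_2(1-U_2u)\,u_{ab}>0,
\end{equation*}
and the claim follows from \eqref{eq:key}.

As $\sum_id_i=1$, Jensen's inequality shows that replacing all $d_i$ by
$1/(n-1)$ strictly decreases \eqref{eq:sum}, unless they are already equal.
This holds for every $x_2$, hence also for $\iint_{\mathcal X}V_\xi$. The
same argument in the second coordinate then replaces all $\delta_j$ by
$1/(m-1)$, again with a strict decrease unless they are already equal.
\proofend

\subsection{Proof of Theorem \ref{convex}}

We use the Hardy--Littlewood--P\'olya inequality
\citep[Proposition 3.C.1]{MO}: if $\xi'\prec\xi$, then
$\sum_ig(d_i')\leq\sum_ig(d_i)$ for every convex function $g$ on
$(0,\infty)$, and likewise for the $\delta_j$. Applied to \eqref{eq:M}, it
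gives $M_\theta(\xi)\leq M_\theta(\xi')$. Define $V$ and $f$ as in
Section~\ref{app:main}, but with $c:=1/M_\theta(\xi')$. Then
\begin{equation*}
I_\Psi(\xi)\geq\iint_{\mathcal X}\Psi(V_\xi),\qquad
I_\Psi(\xi')=\iint_{\mathcal X}\Psi(V_{\xi'}).
\end{equation*}

Suppose first that $\Psi$ is smooth. Since $k$ and $u$ are non-increasing in
each variable, $f_a,f_b\geq0$, and so
\begin{equation*}
(\Psi\circ f)_{ab}=\Psi''(f)\,f_af_b+\Psi'(f)\,f_{ab}\geq0 .
\end{equation*}
The function $\Psi\circ f$ is constant on the axes, so \eqref{eq:key} applies
to it and shows that $G(h):=\int_0^h\Psi\big(f(a,h-a)\big)\dd a$ is convex.
Consequently $\int_0^1\Psi(V_\xi)\dd x_1=\alpha^{-1}\sum_iG(\alpha d_i)$ does
not increase when the $d_i$ are replaced by the $d_i'$. Integrating over
$x_2$, and then repeating the step in the second coordinate, gives
$\iint_{\mathcal X}\Psi(V_\xi)\geq\iint_{\mathcal X}\Psi(V_{\xi'})$, as
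required.

A general $\Psi$ is a locally uniform limit of its mollifications, which are
smooth, non-decreasing and convex. The MSPE is bounded on $\mathcal X$, so
the inequality passes to the limit. \proofend

\subsection{Proof of Theorem \ref{entropy}}

The matrix $L$ of Section~\ref{app:trend} is triangular, so
$\det P=(\det L)^{-2}=\prod_i(1-p_i^2)$, and likewise
$\det Q=\prod_j(1-q_j^2)$. The formula follows from
$\det C=(\det P)^m(\det Q)^n$. The function $h\mapsto\ln(1-\ee^{-2h})$ has
the positive, decreasing derivative $2/(\ee^{2h}-1)$ on $(0,\infty)$. By
Jensen's inequality, $\xi^*$ maximizes both sums. \proofend

\end{document}
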